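# Splice the Canaries: Sound and Tight One-Run Privacy Auditing without a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy audit tests an implementation against its claimed $(\varepsilon,\delta)$ guarantee. That guarantee concerns events of probability about $\delta$, which a single training run with few canaries never exhibits. Existing one-run audits therefore either fall short of the true $\varepsilon$ or extrapolate from an unverified Gaussian model. We show that a symmetry can replace the model. Call an implementation *anonymous* if it does not link the gradients of one record across steps; its noise and its memory are otherwise arbitrary. We give a one-run white-box audit that is sound for every anonymous implementation. On DP-SGD with many small steps it is tight with a number of canaries logarithmic in $1/\delta$, and in the full-batch case it matches the best rate achievable under the Gaussian model. For every per-step noise distribution, it is near-optimal among sound audits that use non-overlapping Dirac canaries. Without anonymity, such audits need polynomially many canaries in $1/\delta$.

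## 1 Introduction

Differential privacy (DP) [6] is the standard guarantee for learning from sensitive data, and DP-SGD [1] is the standard way to obtain it. The guarantee is proved for an idealized algorithm. *Privacy auditing* examines the code that actually runs, by deriving a lower confidence bound on $\varepsilon$ from its outputs.

Early audits trained many models on neighboring datasets [11]. Steinke et al. [20] reduced the cost to one run: they include each of $n$ *canary* records with probability $1/2$ and then guess which were included. Their bound is valid for every mechanism, but it is loose for DP-SGD. Keinan et al. [13] identify one obstacle: privacy is determined by rare outputs, while one run shows a typical output.

Agrawal et al. [2] obtain much larger bounds. They observe that a canary's score is a sum over $T$ steps, fit Gaussians to the present and absent scores, and read $\varepsilon$ from the fitted tails. Their confidence guarantee holds under the Gaussian score model. But the implementation is the object under suspicion, and $n$ canaries do not sample its tails beyond probability $1/n$. This leads to the question we study:

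> Can one run with far fewer than $1/\delta$ canaries certify the true $\varepsilon$, with no assumption on the distribution of the noise or on its independence across steps?

We show that it can, provided the implementation does not track records from step to step. Suppose the canaries are moved to freshly permuted coordinates at every step. Take the first gradient from one present canary, the second from another, and so on. The implementation cannot tell this *splice* from a canary that was really inserted. So $N$ present canaries supply $N^T$ equally legitimate records. Among them, events of probability $\delta$ do occur, and the auditor can count them.

**Our contributions.**

*A sound auditor for anonymous implementations.* We turn the count of splices into a test with a finite-sample guarantee (Theorem 1). The implementation may have hidden state, correlated or data-dependent noise, and arbitrary errors in clipping or calibration.

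*Tightness with logarithmically many canaries.* On Poisson-subsampled DP-SGD with small per-step privacy loss, the test comes within $O(\Delta)$ of the true privacy curve using $O((1+\varepsilon+\log(T/\delta))/\Delta^2)$ canaries at fixed confidence (Theorem 3). At level $\alpha$ the curve is read at $\delta/\alpha$, which is unavoidable. In the full-batch case, an auditor that is promised Gaussian scores needs the same order of canaries (Proposition 1).

*A characterization for every per-step distribution.* We determine what $n$ non-overlapping Dirac canaries can certify: the composed privacy curve, after each step's likelihood ratio is censored at probability about $1/(nT)$. No sound audit of this kind exceeds that curve (Theorem 4). Ours attains it with an overhead polynomial in $\varepsilon$, $\log(nT/\delta)$ and $1/\Delta$ (Corollary 1).

*Necessity of both ingredients.* If anonymity is dropped, or if canaries stay on fixed coordinates, these audits need $\delta^{-\Omega(1)}$ canaries (Proposition 3).

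## 2 Preliminaries

### 2.1 Differential privacy and hockey-stick divergence

For $\varepsilon\ge0$, let $H_\varepsilon(P,Q)=\sup_E\,(P(E)-e^\varepsilon Q(E))$. If $P$ and $Q$ are mutually absolutely continuous and $W=dP/dQ$, then
$$H_\varepsilon(P,Q)=\mathbb E_Q(W-e^\varepsilon)_+=\mathbb E_P(1-e^\varepsilon/W)_+ .\tag{1}$$
Put $\delta_{P,Q}(\varepsilon)=\max\{H_\varepsilon(P,Q),H_\varepsilon(Q,P)\}$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\delta_{\mathcal M(D),\mathcal M(D')}(\varepsilon)\le\delta$ whenever $D'$ is $D$ with one record added or removed.

Let $\varepsilon_\mu(\delta)$ be the least $\varepsilon\ge 0$ with $\delta_{\mathcal N(\mu,1),\mathcal N(0,1)}(\varepsilon)\le\delta$. For fixed $\mu$ and $\delta\to0$, Gaussian tail estimates give
$$\varepsilon_\mu(\delta)=\mu\sqrt{2\log(1/\delta)}+\mu^2/2+o(1).\tag{2}$$

### 2.2 DP-SGD transcripts, canaries and anonymity

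We scale the clipping norm to $1$. At each step $t\in[T]$, DP-SGD samples every record independently with probability $q$. It then releases the sum of the sampled clipped gradients plus $\mathcal N(0,\sigma^2I_d)$ noise.

We use the white-box model with Dirac gradient canaries [18, 20]. A *canary* is a sequence $c\in[d]^T$, and its gradient at step $t$ is the basis vector $e_{c_t}$. The real training data are fixed and omitted from the notation, so a dataset $D$ is a multiset of canaries. Write $D_t$ for the multiset $\{c_t:c\in D\}$. We call $D$ *collision-free* if no $D_t$ has a repeated element.

**Definition 1 (Anonymous mechanism).** $\mathcal M$ is *anonymous* if the law of $\mathcal M(D)$ depends on $D$ only through $(D_1,\dots,D_T)$.

Any program that draws a fresh Poisson batch at each step and handles its gradients as an unordered collection is anonymous. It may keep any state, adapt its clipping norm, use the wrong sampling rate, or reuse its noise. A program that keeps per-record state, such as an individual privacy filter [7], need not be anonymous.

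**Definition 2 (Sound auditor).** An auditor for the claim $(\varepsilon,\delta)$ is *$\alpha$-sound* if it rejects every anonymous $(\varepsilon,\delta)$-DP mechanism with probability at most $\alpha$.

## 3 Related Work

One-run auditing began with Steinke et al. [20]. Mahloujifar et al. [17] and Xiang et al. [22] sharpen it by testing $f$-DP curves. Refuting a Gaussian curve does not by itself refute a particular point $(\varepsilon,\delta)$ on that curve. Pillutla et al. [19] use exchangeability of whole canaries to reduce variance. We use a much larger symmetry, with a separate permutation at each step.

Andrew et al. [3] and Agrawal et al. [2] fit Gaussian pairs to canary scores. Koskela [14] gives examples in which a parametric fit overstates $\varepsilon$. The view of a score as a sequence of per-step observations, developed in [2], is our starting point.

The closest methods audit single steps and then compose the results. Nasr et al. [18] compose fitted Gaussian steps. Koskela and Mohammadi [15] convolve empirical per-step privacy loss distributions, which they present as a heuristic. Cebere et al. [5] do the same for isolated components of a program. Composition theorems bound privacy loss from above, so these procedures do not give end-to-end lower bounds for a stateful implementation. Our statistic is also a convolution. To our knowledge, it is the first with a proof of end-to-end validity in one run that does not assume independent steps.

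We borrow several tools. The average over splices is a multi-sample U-statistic, or product-form estimator [16]. The final test is a betting test [21], as used for privacy auditing in [8]. Censored likelihood ratios are due to Huber [9]. Lemma 1 is in the spirit of hypercontractivity for global functions [12], and its proof uses the entropy argument of [10].

## 4 Methodology

The audit has three stages. The auditor trains once, permuting the canaries afresh at each step. It then counts high-scoring splices within small pools of canaries. Finally it combines the pools into one test.

**Definition 3 (Splice mass).** Let $R$ be a real array with $N$ rows and $T$ columns. A *splice* of $R$ is one of the $N^T$ vectors obtained by choosing an entry from each column. For a pool size $m$ and $f:\mathbb R^T\to[0,\infty)$, define
$$Z_f(R)=\frac{2N}{m}\cdot\frac1{N^T}\sum_{i_1,\dots,i_T\in[N]}f(R_{i_1,1},\dots,R_{i_T,T}),$$
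with $Z_f(R)=0$ if $N=0$. For a threshold $\tau$, let $A=\{x:\sum_tx_t>\tau\}$ and $Z=Z_{\mathbf 1_A}$. We write $R+x$ for $R$ with the row $x$ appended.

Given $R$, the entries of a uniformly random splice are independent, whatever mechanism produced $R$. The independence across steps that the model of [2] assumes thus holds here by construction.

---

**Algorithm 1: One-run splicing auditor**

**Input:** claim $(\varepsilon,\delta)$; level $\alpha$; $k$ pools of size $m$, with $n=km\le d$; a scoring rule; threshold $\tau$; $\kappa,b>0$ with $\kappa e^\varepsilon b\le1/2$; a direction, $+$ or $-$.

1. For each step $t$, choose $n$ distinct coordinates, called *slots*, labelled by $[k]\times[m]$.
2. Draw independent uniform permutations $\pi_{j,t}$ of $[m]$. At step $t$, canary $(j,i)$ uses slot $(j,\pi_{j,t}(i))$.
3. Include each canary according to an independent fair bit, and run $\mathcal M$ once.
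4. Give each slot at each step a real score, computed from the output and independent coins. The *row* of a canary lists the scores of its $T$ slots.
5. For each pool $j$, let $R_j$ hold the rows of the present canaries and $R_j'$ those of the absent ones. In direction $-$, exchange the two arrays.
6. Draw $x_j^*$ uniformly from the splices of $R_j$ that lie in $A$, and set
$$X_j=Z(R_j)\,\mathbf 1\{Z(R_j'+x_j^*)\le b\},\qquad Y_j=\min\{Z(R_j'),b\},\qquad U_j=X_j-e^\varepsilon Y_j.$$
If there is no such splice, take $X_j=0$.
7. **Reject** the claim if
$$\sum_{j=1}^k\log(1+\kappa U_j)>\log\frac1\alpha+\frac{\kappa k\delta}{\alpha}.$$

---

The quantities $X_j$ and $Y_j$ play the roles of a true positive rate and a false positive rate. The cap $b$ keeps the latter bounded, and the indicator in $X_j$ compensates for the cap. When the scores lie on a grid, $Z$ is computed by $T$ convolutions and $x_j^*$ is drawn by a backward pass.

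### 4.1 Confidence guarantee

**Theorem 1 (Soundness).** *For every choice of its inputs, Algorithm 1 is $\alpha$-sound.*

The proof is in Appendix A. It shows that splice masses are conditional expectations of ordinary membership counts, so they inherit the inequality that defines DP.

**From a test to a lower bound.** With the other inputs fixed, the statistic in line 7 is nonincreasing in $\varepsilon$. The supremum of the rejected values in $[0,\log(1/(2\kappa b))]$ is therefore a $(1-\alpha)$ lower confidence bound on the true $\varepsilon$ at $\delta$.

### 4.2 Convergence rate of the audit

To measure power we must specify an alternative. The following model is used only for that purpose.

**Model 1 (Per-step channel).** Let $P\ne Q$ be mutually absolutely continuous laws on a Euclidean space, with $W=dP/dQ$. On a collision-free dataset, the output has one independent observation per step and coordinate. Its law is $P$ where a present canary sits and $Q$ elsewhere.

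Write $\delta_0(\varepsilon)=\delta_{P^T,Q^T}(\varepsilon)$. For DP-SGD without background gradients,
$$P=(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2),\qquad Q=\mathcal N(0,\sigma^2).$$
This is the observation model of [2], and $\delta_0$ is the worst-case privacy curve of DP-SGD [23]. Section 5.3.1 restores the background gradients.

Splicing recombines per-step observations, but it cannot supply one that was never seen. The next definition removes the influence of per-step events rarer than about $a$.

**Definition 4 (Censored curve).** For $a>0$, let $\ell_+,\ell_->0$ solve
$$H_{\ell_+}(P,Q)=a(e^{\ell_+}-1),\qquad H_{\ell_-}(Q,P)=a(e^{\ell_-}-1).$$
With probability $1/(1+2a)$, the *censored score* of an observation is $\log W$ clipped to $[-\ell_-,\ell_+]$. Otherwise it is a uniformly random endpoint of that interval. Let $P_a,Q_a$ be its laws under $P,Q$, and set $\delta_a(\varepsilon)=\delta_{P_a^T,Q_a^T}(\varepsilon)$.

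By post-processing, $\delta_a\le\delta_0$. Lemma 2 in Appendix C shows that $\delta_a\to\delta_0$ as $a\to0$. From now on,
$$0<\Delta\le\tfrac12,\qquad 0<\alpha,\gamma<\tfrac12,\qquad 0<\delta\le\alpha\Delta/200,$$
the dimension $d$ is at least the number of canaries, and $O(\cdot)$ hides absolute constants.

**Theorem 2 (Power).** *Let $a\in(0,1]$ and $\Lambda=1+\varepsilon+\log\frac1{a\delta}$. Suppose $\delta_a(\varepsilon+\Delta)\ge e^\Delta\delta/\alpha$. Then Algorithm 1, with inputs chosen from $(P,Q)$ and with*
$$n=O\!\left(\Big(\Lambda+\frac{\Lambda^2}{aT}\Big)\frac{\log(1/(\alpha\gamma))}{\Delta^2}\right)$$
*canaries, rejects $(\varepsilon,\delta)$ with probability at least $1-\gamma$ under Model 1. Given its inputs and the scores, it runs in time polynomial in $n$ and $T$.*

The proof is in Appendix D. The difficulty is that the splices overlap heavily, while the event being counted may have probability near $\delta$. The following inequality, proved in Appendix B, shows that a small pool nevertheless estimates this probability with bounded *relative* variance.

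**Lemma 1 (Noise stability of rare monotone events).** *Let $\nu$ be a law on $\mathbb R$ whose support has a largest point, of mass at least $a$. Let $f:\mathbb R^T\to[0,1]$ be symmetric and nondecreasing, with $\mathbb E_{\nu^T}f\ge e^{-\Lambda}$ for some $\Lambda\ge1$. Draw $x\sim\nu^T$. Form $x'$ by independently keeping each coordinate with probability $\rho$ and resampling it otherwise. If $V=\Lambda+\Lambda^2/(aT)$ and $\rho\le1/(4000V)$, then*
$$\mathbb E[f(x)f(x')]\le2(\mathbb Ef)^2 .$$

## 5 Applications and Results

We first apply Theorem 2 to DP-SGD. We then show that it is near-optimal for every channel, and finally examine each assumption. All proofs are in Appendix E.

### 5.1 Auditing DP-SGD

**Theorem 3 (Logarithmically many canaries suffice).** *Let $\Lambda_0=1+\varepsilon+\log(T/\delta)$ and $u=2\sqrt{\Lambda_0}/\sigma+1/(2\sigma^2)$. Suppose*
$$T\ge\Lambda_0,\qquad q(e^u-1)\le\frac{\Delta}{12\Lambda_0}.\tag{3}$$
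*If $\delta_0(\varepsilon+2\Delta)\ge e^{2\Delta}\delta/\alpha$, then Algorithm 1 with $O(\Lambda_0\Delta^{-2}\log(1/(\alpha\gamma)))$ canaries rejects $(\varepsilon,\delta)$ with probability at least $1-\gamma$ under the DP-SGD channel.*

Condition (3) says that no single step leaks much. With $\mu=q\sqrt T/\sigma$, it holds once $T$ exceeds a constant multiple of $\Lambda_0+\mu^2\Lambda_0/q^2+\mu^2\Lambda_0^3/\Delta^2$. For fixed $q,\mu,\Delta$, polylogarithmically many steps in $1/\delta$ are enough.

A Gaussian assumption cannot improve this rate.

**Proposition 1 (Lower bound under the Gaussian model).** *Let $q=1$, $\mu=\sqrt T/\sigma$ and $n>1/(4\mu^2)$. Consider a one-run auditor that uses a collision-free dataset of at most $n$ canaries. Require it to have level $\alpha$ only on the channels $(\mathcal N(\zeta,\sigma^2),\mathcal N(0,\sigma^2))$, $\zeta>0$, that satisfy the claim. If it rejects $(\varepsilon,\delta)$ with probability at least $3/4$ when $\zeta=1$, then*
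$$\varepsilon_\mu(\delta)-\varepsilon\ \ge\ \frac{\varepsilon_\mu(\delta)}{2\mu\sqrt n}.$$

To compare the two results, fix $\mu,\alpha,\Delta$ and $\gamma=1/4$. Let $\delta\to0$ with $T\le\mathrm{poly}(1/\delta)$ satisfying (3). By (2), Theorem 3 certifies $\varepsilon_\mu(\delta)-2\Delta-o(1)$ with a number of canaries of order $\log(1/\delta)/\Delta^2$. By Proposition 1, the same accuracy needs $\Omega(\log(1/\delta)/\Delta^2)$ canaries even under the Gaussian model.

### 5.2 Auditing beyond DP-SGD

A *coordinate auditor with budget $n$* chooses a collision-free dataset, runs the mechanism once, and reads at most $n$ coordinates per step. Its randomization and decision rule are arbitrary, and it may know $(P,Q)$. This class includes Algorithm 1, and the white-box audits of [2, 17, 20] with distinct Dirac canaries.

**Theorem 4 (Limit for every channel).** *Let $a=\Delta/(4nT)$. If an $\alpha$-sound coordinate auditor with budget $n$ rejects $(\varepsilon,\delta)$ with probability at least $1-\Delta/4$ under Model 1, then*
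$$\delta_a(\varepsilon)>e^{-\Delta}\delta/\alpha .$$

So both the censoring and the factor $1/\alpha$ in Theorem 2 are necessary. Substituting this conclusion into Theorem 2 gives the following.

**Corollary 1 (Instance optimality).** *Let $\varepsilon\ge\Delta$. Under the hypothesis of Theorem 4, Algorithm 1 rejects $(\varepsilon-\Delta,\,e^{-2\Delta}\delta)$ with probability at least $1-\gamma$, using*
$$n\cdot O\!\left(\frac{(1+\varepsilon+\log(nT/\delta))^2\,\log(1/(\alpha\gamma))}{\Delta^3}\right)$$
*canaries.*

The corollary holds for all $P$, $Q$ and $T$. It needs no moment condition and covers regimes in which no central limit theorem applies.

### 5.3 Ablations

#### 5.3.1 Background gradients

The analysis in [2] assumes that real gradients vanish on the canary coordinates. Theorem 1 needs no such assumption. For power, it can be replaced by high dimension.

**Proposition 2.** *Run DP-SGD with any real data and any loss. Let $w_t$ be the sum of the sampled clipped real gradients at step $t$, and suppose $\mathbb E\|w_t\|^2\le B^2$. Choose the slots uniformly at random, independently at each step. Then the joint law of the bits, permutations and slot observations is within total variation distance $\frac{B}{2\sigma}\sqrt{nT/d}$ of its law under Model 1.*

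#### 5.3.2 Removing anonymity or the permutations

**Proposition 3.** *Suppose $\delta_0(\varepsilon_1)\le1/(4n)$.*

1. *Some $(2\varepsilon_1,0)$-DP mechanism is within total variation distance $1/4$ of Model 1 on every collision-free dataset of at most $n$ canaries.*
2. *Some anonymous $(\varepsilon_1,0)$-DP mechanism has the same property on all such datasets whose canaries never change coordinate.*

For the Gaussian channel we may take $\varepsilon_1=\mu\sqrt{2\log(4n)}+\mu^2/2$, whatever $\delta$ is. Consider an audit with collision-free canaries that has level $\alpha<1/2$ for *all* mechanisms. By part 1 and (2), it needs $n\ge\delta^{-1/4+o(1)}$ to come within a constant of $\varepsilon_\mu(\delta)$ with probability $3/4$. By part 2, an $\alpha$-sound audit with stationary collision-free canaries needs $n\ge\delta^{-1+o(1)}$. In particular, no goodness-of-fit check on a few stationary canaries can justify extrapolating their tails.

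## 6 Discussion

The additive structure of canary scores does allow one run to reach the $\delta$-tail, as Agrawal et al. [2] proposed. Our results show that the extrapolation can rest on a symmetry of the implementation, with no model of its noise. Anonymity is still an assumption, but it concerns only how records are passed to the training step, and Proposition 3 shows that it cannot simply be dropped.

A "step" may also be a block of iterations. For example, training with a fresh uniform shuffle in each epoch is anonymous when epochs are taken as steps. If each record participates only once, as in single-pass DP-FTRL, there is nothing to splice.

Our results are theoretical. The soundness guarantee has no hidden constants, but the constants in the power analysis are large, and we have not measured performance at practical parameters. The power guarantees tune the test to a stated alternative $(P,Q)$. The lower bounds concern collision-free Dirac canaries and do not address overlapping ones.

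## Appendix A: Proof of the Confidence Guarantee

**Proof of Theorem 1.** Let $\mathcal M$ be anonymous and $(\varepsilon,\delta)$-DP, and condition on the slots. Fix a pool $j$ and a function $\varphi=\varphi(U_1,\dots,U_{j-1})$ with values in $[0,1]$. We first prove
$$\mathbb E[\varphi U_j]\le\delta.\tag{4}$$

*Step 1: privacy of the inserted canaries.* Let $I\subseteq[m]$ index the rows of $R_j$, let $O$ be its complement, and let $x^{(i)}$ be the row of canary $(j,i)$. Define
$$F_i=\mathbf 1_A(x^{(i)})\,\mathbf 1\{Z(\text{rows indexed by }O\cup\{i\})\le b\}.$$
The set $O\cup\{i\}$ does not depend on the bit of canary $(j,i)$. Fix all of the auditor's randomness except that bit. Then $\varphi F_i$ is one fixed $[0,1]$-valued function of the output, and the two values of the bit give neighboring datasets. In either direction, DP yields
$$\mathbb E[\varphi F_i\mid i\in I]\le e^\varepsilon\,\mathbb E[\varphi F_i\mid i\in O]+\delta .$$
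Both conditioning events have probability $1/2$. Averaging over $i\in[m]$ gives
$$\mathbb E\Big[\varphi\,\frac2m\sum_{i\in I}F_i\Big]\le e^\varepsilon\,\mathbb E\Big[\varphi\,\frac2m\sum_{i\in O}F_i\Big]+\delta.\tag{5}$$

*Step 2: from canaries to splices.* Let $\mathcal G$ be generated by the output, all bits, the scoring coins, the permutations and coins of the other pools, and the sets $\pi_{j,t}(I)$ for $t\in[T]$. Then $\varphi$ is $\mathcal G$-measurable. So is the multiset of entries in each column of $R_j$ and of $R_j'$, and $Z$ depends only on such multisets.

Given the bits and the other pools, the sets $\pi_{j,t}(I)$ determine $(D_1,\dots,D_T)$. By anonymity, all tuples $(\pi_{j,t})_t$ with these images induce the same output law. Hence, given $\mathcal G$, the $\pi_{j,t}$ are independent and uniform subject to those images.

It follows that, given $\mathcal G$, each $x^{(i)}$ with $i\in I$ is a uniform splice of $R_j$. Likewise, each $x^{(i)}$ with $i\in O$ is a uniform splice of $R_j'$. Therefore
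$$\mathbb E\Big[\frac2m\sum_{i\in I}F_i\Bigm|\mathcal G\Big]=\mathbb E[X_j\mid\mathcal G],\qquad
\mathbb E\Big[\frac2m\sum_{i\in O}F_i\Bigm|\mathcal G\Big]=Z(R_j')\mathbf 1\{Z(R_j')\le b\}\le Y_j .$$
With (5), this proves (4).

*Step 3: combining the pools.* Let $\bar U_j=\mathbb E[U_j\mid U_1,\dots,U_{j-1}]$. Taking $\varphi=\mathbf 1\{\bar U_j>0\}$ in (4) gives $\mathbb E(\bar U_j)_+\le\delta$. Put
$$K=\sum_j\log(1+\kappa U_j),\qquad \Gamma=\kappa\sum_j(\bar U_j)_+ .$$
Each factor $1+\kappa U_j$ is at least $1/2$ and has conditional mean at most $e^{\kappa(\bar U_j)_+}$. Hence $\mathbb Ee^{K-\Gamma}\le1$.

Let $z=\log(1/\alpha)-1$. Since $y_+\le e^{y-1}$ for all $y$,
$$\mathbb E(K-z)_+\le\mathbb E(K-\Gamma-z)_++\mathbb E\Gamma\le\alpha+\kappa k\delta .$$
The auditor rejects exactly when $K-z>1+\kappa k\delta/\alpha$. By Markov's inequality, this has probability at most $\alpha$. ∎

## Appendix B: Noise Stability of Rare Monotone Events

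**Proof of Lemma 1.** Let $f_s=\mathbb E[f\mid x_1,\dots,x_s]$ and $v_s=\mathbb Ef_s^2$. Then $v_s\ge v_0=(\mathbb Ef)^2\ge e^{-2\Lambda}$. Conditioning on the kept coordinates and using symmetry,
$$\mathbb E[f(x)f(x')]=\sum_{s=0}^T\binom Ts\rho^s(1-\rho)^{T-s}v_s.\tag{6}$$

*Step 1: revealing one coordinate.* Fix $s<T$ and $x_1,\dots,x_s$ with $f_s>0$. Put $r=T-s$ and $\lambda=\log(1/f_s)$.

As a function of the remaining coordinates, $f/f_s$ is a probability density with respect to $\nu^r$. It is bounded by $e^\lambda$, so its relative entropy is at most $\lambda$. By symmetry, each of its $r$ marginals has density $h=f_{s+1}/f_s$. Relative entropy with respect to a product measure is superadditive, so
$$J:=\mathbb E_\nu\psi(h)\le\lambda/r,\qquad\text{where }\psi(y)=y\log y-y+1\ge0 .$$

The density $h$ is nondecreasing, so its maximum $h_{\max}$ is attained on an atom of mass at least $a$. The tangent to $\psi$ at $e$ gives $\psi(y)\ge y-2$. Hence $h_{\max}\le2+J/a$. The elementary inequality $(y-1)^2\le\frac23(y+2)\psi(y)$, familiar from the proof of Pinsker's inequality, now gives
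$$\mathbb E_\nu(h-1)^2\le\frac23\Big(4+\frac Ja\Big)J\le\frac{3\lambda}r+\frac{\lambda^2}{ar^2}.\tag{7}$$

*Step 2: a recursion.* For $i\in\{1,2\}$, the function $y^2\log^i(1/y)$ increases on $(0,1/e]$. Thus $f_s^2\lambda^i\le\Lambda^i\max\{f_s,e^{-\Lambda}\}^2$, and the right side has expectation at most $2\Lambda^iv_s$. Multiply (7) by $f_s^2$ and take expectations. Points with $f_s=0$ contribute nothing, so
$$v_{s+1}\le v_s\Big(1+\frac{6\Lambda}r+\frac{2\Lambda^2}{ar^2}\Big)\le v_s\Big(1+\frac{6V}T\cdot\frac{T^2}{r^2}\Big).$$

*Step 3: summation.* For $s\le T/2$, the recursion gives $v_s\le v_0(1+24V/T)^s$. These terms contribute at most $v_0e^{24V\rho}\le1.01\,v_0$ to (6).

For $s>T/2$, it gives $v_s\le v_0(7V)^s(T^T/T!)^2\le v_0(7V)^se^{2T}$. Also $\binom Ts\le2^T$ and $T<2s$. These terms contribute at most
$$v_0\sum_{s\ge1}(28e^4V\rho)^s\le v_0\sum_{s\ge1}0.4^s=\tfrac23v_0 .$$
The total is less than $2v_0$. ∎

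## Appendix C: Properties of the Censored Pair

**Lemma 2.** *The numbers $\ell_\pm$ exist, are unique, and are at most $\log(1+1/a)$. Moreover:*

1. *$dP_a/dQ_a(s)=e^s$, and both endpoints have mass at least $a/(1+2a)$ under both laws.*
2. *Some Markov kernel maps $(P_a,Q_a)$ to a pair $(P',Q')$ with $(1+2a)P'\ge P$ and $(1+2a)Q'\ge Q$.*
3. *$\delta_a(\varepsilon)$ is continuous in $a$. It tends to $0$ as $a\to\infty$ and to $\delta_0(\varepsilon)$ as $a\to0$.*

**Proof.** Exchanging $P$ and $Q$ negates the score and exchanges the endpoints, so we treat the upper endpoint. The function $\ell\mapsto H_\ell(P,Q)/(e^\ell-1)$ is continuous on $(0,\infty)$, runs from $\infty$ to $0$, and is strictly decreasing where it is positive. Hence $\ell_+$ exists, is unique, and is continuous in $a$. The bound on $\ell_+$ follows from $H_\ell\le1$.

(1) Let $E=\{\log W\ge\ell_+\}$. By (1), the equation for $\ell_+$ reads
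$$P(E)+a=e^{\ell_+}(Q(E)+a).$$
The masses of $\ell_+$ under $P_a$ and $Q_a$ are $(P(E)+a)/(1+2a)$ and $(Q(E)+a)/(1+2a)$. This proves the claims at the endpoint. In the interior, the score is $\log W$ itself.

(2) Map $\ell_+$ to a sample from $P(\cdot\mid E)$, and map $-\ell_-$ to a sample from $Q(\cdot\mid\log W\le-\ell_-)$. Map an interior score $s$ to the conditional law of the observation given $\log W=s$, which is the same under $P$ and $Q$. On the interior region both inequalities are equalities. On $E$ we have $(1+2a)P'\ge P$ and $(1+2a)Q'\ge e^{-\ell_+}P\ge Q$. The lower region is symmetric.

(3) By part 1, $H_\varepsilon(P_a^T,Q_a^T)$ is the $P_a^T$-expectation of the bounded continuous function $(1-e^{\varepsilon-\sum_tx_t})_+$. The law $P_a$ is weakly continuous in $a$. As $a\to\infty$, it tends to the point mass at $0$. As $a\to0$, the endpoints tend to the essential extremes of $\log W$, so $P_a$ tends to the law of $\log W$ under $P$. The other direction is the same. ∎

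## Appendix D: Proof of the Convergence Rate

**Proof of Theorem 2.** Put $\varepsilon_0=\varepsilon+\Delta$ and $\delta'=e^\Delta\delta/\alpha$, so that $\delta\le\delta'\le\Delta/120$. By Lemma 2(3), there is $a'\ge a$ with $\delta_{a'}(\varepsilon_0)=\delta'$.

Write $(\tilde P,\tilde Q)=(P_{a'},Q_{a'})$. We may assume $H_{\varepsilon_0}(\tilde P^T,\tilde Q^T)=\delta'$; otherwise we use direction $-$ and negate the scores. The scores have absolute value at most $\bar\ell=\log(2/a)$. Their largest value has mass at least $a/3$ under both laws.

*Step 1: the inputs.* The auditor rounds each censored score up to a multiple of $\Delta/(2T)$ and takes $\tau=\varepsilon_0$. Partial sums then take $O(T^2\Lambda/\Delta)$ values, which gives the running time.

In the analysis, the arrays hold the unrounded scores, and $A$ is the set of vectors whose rounded sum exceeds $\tau$. With $S=\sum_tx_t$, the set $A$ is symmetric and increasing, and
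$$\{S>\varepsilon_0\}\subseteq A\subseteq\{S>\varepsilon+\Delta/2\}.$$
Let $p=\tilde P^T(A)$ and $\beta=\tilde Q^T(A)$. These inclusions and (1) give $p-e^{\varepsilon+\Delta/2}\beta\ge\delta'$. Hence $p\ge\delta'$ and
$$e^\varepsilon\beta+\delta/\alpha\le e^{-\Delta/2}p\le(1-7\Delta/16)\,p.\tag{8}$$
Set $\eta=\Delta/100$, $\kappa=\eta/p$ and $b=e^{-\varepsilon}/(2\kappa)$.

*Step 2: capping the likelihood ratio.* We use a first-passage argument of Hoffmann-Jørgensen type, under $\tilde P^T$. By (1), $\Pr[S>\varepsilon_0+1]\le\delta'/(1-1/e)$. The sum $S'$ over any fixed block of steps has $\mathbb Ee^{-S'}=1$, so $\Pr[S'\ge-1]\ge1-1/e$.

Condition on the first partial sum that exceeds $\varepsilon_0+2$. The two bounds show that such a partial sum exists with probability at most $\delta'/(1-1/e)^2$.

Let $L=2(\varepsilon_0+2)+\bar\ell$. For $S>L$, the walk must pass $\varepsilon_0+2$, overshooting by at most $\bar\ell$, and then rise by more than $\varepsilon_0+2$ again. Thus
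$$\tilde P^T(S>L)\le7\delta'^2\le\Delta p/16 .$$
The function $g=\mathbf 1_A\min\{e^S,e^L\}$ is symmetric and nondecreasing, and it satisfies
$$g\ge e^\varepsilon\mathbf 1_A,\qquad(1-\Delta/16)\,p\le\mathbb E_{\tilde Q^T}g\le p.\tag{9}$$

*Step 3: second moments.* Let
$$\Lambda_1=L+\log(2/\delta)\le7\Lambda,\qquad V=\Lambda_1+\frac{3\Lambda_1^2}{aT},\qquad m=\lceil16000V\rceil .$$
Under Model 1 the pools are i.i.d., so we drop the index $j$. The array $R$ has $N\sim\mathrm{Bin}(m,1/2)$ rows of i.i.d. $\tilde P$ entries. Given $N$, the array $R'$ is independent of $R$ and has $m-N$ rows of i.i.d. $\tilde Q$ entries.

Take $f=\mathbf 1_A$, whose mean under $\tilde P^T$ is at least $e^{-\Lambda_1}$. Two independent uniform splices of $R$ pick the same entry with probability $1/N$, independently in each column. So for $N\ge1$,
$$\mathbb E[Z_f(R)^2\mid N]=(2N/m)^2\,\mathbb E[f(x)f(x')]\qquad\text{with }\rho=1/N.$$
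If $N\ge m/4$, Lemma 1 bounds the last expectation by $2(\mathbb Ef)^2$. If $N<m/4$, the conditional second moment is at most $\mathbb Ef/4$, and this case has probability at most $e^{-m/8}\le\mathbb Ef$. Since $\mathbb E(2N/m)^2=1+1/m$, we obtain $\mathbb EZ_f(R)^2\le3(\mathbb Ef)^2$.

The same argument applies to $R'$ with $f=e^{-L}g$, whose mean under $\tilde Q^T$ is at least $e^{-\Lambda_1}$ by (9). Since $0\le X\le Z(R)$ and $0\le e^\varepsilon Y\le Z_g(R')$, we conclude
$$\mathbb EZ(R)^2\le3p^2,\qquad\mathbb EZ_g(R')^2\le3p^2,\qquad\mathbb EU^2\le6p^2.\tag{10}$$

*Step 4: the mean.* Let $R''$ have $\mathrm{Bin}(m-1,1/2)$ rows of i.i.d. $\tilde Q$ entries. A uniform splice of $R$ has law $\tilde P^T$, and weighting by $2N/m$ turns the law of $R'$ into that of $R''$. With $x$ independent of $R''$,
$$\mathbb EX=\mathbb E_{x\sim\tilde P^T}\big[\mathbf 1_A(x)\mathbf 1\{Z(R''+x)\le b\}\big]\ge\mathbb E_{x\sim\tilde Q^T}\big[g(x)\mathbf 1\{Z(R''+x)\le b\}\big].$$
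The inequality uses $d\tilde P^T/d\tilde Q^T=e^S$.

The last expectation equals $\mathbb E[Z_g(R')\mathbf 1\{Z(R')\le b\}]$. Indeed, permuting entries within columns changes neither the law of $R'$ nor $Z(R')$. So the average over splices in $Z_g(R')$ may be replaced by the last row. Weighting by $2(m-N)/m$ then turns the law of $R'$ into that of $R''+x$.

We have $\mathbf 1\{Z(R')>b\}\le Z_g(R')/(e^\varepsilon b)=2\kappa Z_g(R')$. By (9) and (10),
$$\mathbb EX\ge\mathbb EZ_g(R')-2\kappa\,\mathbb EZ_g(R')^2\ge(1-\Delta/16-6\eta)\,p .$$
Also $\mathbb EY\le\beta$. With (8), this gives
$$\mathbb EU-\delta/\alpha\ge(3\Delta/8-6\eta)\,p.\tag{11}$$

*Step 5: rejection.* For $y\ge-1/2$ we have $1/(1+y)\le1-y+2y^2$. By (10) and (11),
$$\mathbb E\frac1{1+\kappa U}\le\exp\!\Big(-\frac{\kappa\delta}\alpha-\eta\Big(\frac{3\Delta}8-18\eta\Big)\Big)\le\exp\!\Big(-\frac{\kappa\delta}\alpha-\frac{\Delta^2}{600}\Big).$$
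Apply Markov's inequality to $\prod_j(1+\kappa U_j)^{-1}$. The auditor fails to reject with probability at most $\alpha^{-1}e^{-k\Delta^2/600}$. Taking $k=\lceil600\Delta^{-2}\log(1/(\alpha\gamma))\rceil$ completes the proof. ∎

## Appendix E: Missing Proofs for Section 5

**Proof of Theorem 3.** Let $r=\Delta/(12\Lambda_0)$ and $a=\Lambda_0/T\le1$. We show that censoring at level $a$ barely changes the privacy curve.

Under either law, an observation equals $0$ or $1$ plus $\sigma G$, with $G$ standard normal. Hence $W=1-q+qe^v$ with $v=G/\sigma\pm1/(2\sigma^2)$. If $|G|\le2\sqrt{\Lambda_0}$, then $|v|\le u$, and concavity of the logarithm gives $-qu\le\log W\le q(e^u-1)$. By (3),
$$P(|\log W|>r),\ Q(|\log W|>r)\ \le\ 2e^{-2\Lambda_0}\le\delta^2/T.\tag{12}$$

If $\ell_+>r$, then $\Delta/(12T)=ar<H_{\ell_+}(P,Q)\le\delta^2/T$, which is false. So $\ell_+\le r$, and likewise $\ell_-\le r$.

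Let $s$ be the censored score of an observation from $P$, and put $\xi=(\log W-s)_+\mathbf 1\{|\log W|\le r\}\in[0,2r]$. Random replacement by the lower endpoint contributes at most $2ra$ to $\mathbb E\xi$. The other cases contribute at most
$$\mathbb E_P\big[(\log W-\ell_+)_+\mathbf 1\{W\le e^r\}\big]\le e^r\,\mathbb E_Q(W-e^{\ell_+})_+=e^ra(e^{\ell_+}-1)\le2ra .$$
By convexity, $\mathbb Ee^{\xi/(2r)}\le1+2(e-1)a\le e^{4a}$. Summing over the $T$ steps,
$$\Pr\Big[\sum_t\xi_t>\Delta\Big]\le e^{4\Lambda_0-6\Lambda_0}\le\delta^2 .$$

Together with (12), this shows $\sum_ts_t\ge\sum_t\log W_t-\Delta$ except with probability $2\delta^2$. The same argument applies with $P$ and $Q$ exchanged. By (1),
$$\delta_a(\varepsilon+\Delta)\ge\delta_0(\varepsilon+2\Delta)-2\delta^2\ge e^\Delta\delta/\alpha .$$
Now apply Theorem 2, in which $\Lambda\le\Lambda_0=aT$. ∎

**Proof of Proposition 1.** Let $\mu'=\mu-1/(2\sqrt n)$ and $\zeta=\mu'/\mu$. On any admissible dataset, the outputs for $1$ and $\zeta$ are spherical Gaussians. Their means are at most $\sqrt n(\mu-\mu')=1/2$ standard deviations apart, so their total variation distance is at most $1/4$. The auditor thus rejects channel $\zeta$ with probability at least $1/2>\alpha$, which forces $\varepsilon<\varepsilon_{\mu'}(\delta)$.

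By (1), the Gaussian privacy curve equals $\mathbb E(1-e^{-\mu(G+\mu/2-\varepsilon/\mu)})_+$. This is nondecreasing in $\mu$ when $\varepsilon/\mu$ is fixed. Hence $\varepsilon_{\mu'}(\delta)\le(\mu'/\mu)\,\varepsilon_\mu(\delta)$, and the claim follows. ∎

**Proof of Theorem 4.** Take $(P',Q')$ from Lemma 2(2), and let $\theta=\alpha e^\Delta<1$. Define $\mathcal M'$ on all datasets as follows. With probability $1-\theta$, it returns a fixed output. Otherwise it returns independent observations, with law $P'$ wherever at least one canary sits and law $Q'$ elsewhere.

This mechanism is anonymous. Adding a canary changes at most one observation per step from $Q'$ to $P'$. Since $(P',Q')$ is a post-processing of $(P_a,Q_a)$, the mechanism is $(\varepsilon,\theta\delta_a(\varepsilon))$-DP.

The auditor reads at most $nT$ observations. By the domination in Lemma 2(2), it rejects $\mathcal M'$ with probability at least
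$$\theta(1+2a)^{-nT}(1-\Delta/4)\ge\alpha e^{\Delta/2}(1-\Delta/4)>\alpha .$$
By soundness, $\mathcal M'$ is not $(\varepsilon,\delta)$-DP. Hence $\theta\delta_a(\varepsilon)>\delta$. ∎

**Proof of Proposition 2.** Compare the real run with one in which the entries of $w_t$ at the step-$t$ slots are set to zero before noise is added. In the modified run, the slot observations follow Model 1.

Condition on the auditor's choices, the past, and the current batch. The two step-$t$ outputs are then Gaussians with relative entropy $\|w_t|_{\text{slots}}\|^2/(2\sigma^2)$. In the real run, $w_t$ is independent of the step-$t$ slots, so this has expectation at most $nB^2/(2d\sigma^2)$. The chain rule and Pinsker's inequality give the bound. ∎

**Proof of Proposition 3.** Let $w=dP^T/dQ^T$, and let $\bar w$ be $w$ clipped to $[e^{-\varepsilon_1},e^{\varepsilon_1}]$. Under $Q^T$, both $\mathbb E(w-\bar w)_+$ and $\mathbb E(\bar w-w)_+$ are at most $\delta_0(\varepsilon_1)$.

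Obtain a density $w^*$ of mean $1$ by mixing $\bar w$ with the constant $e^{\varepsilon_1}$ if $\mathbb E\bar w\le1$, and with $e^{-\varepsilon_1}$ otherwise. In the first case $(w-w^*)_+\le(w-\bar w)_+$. In the second, $(w^*-w)_+\le(\bar w-w)_+$. So $P^*=w^*Q^T$ is within total variation distance $1/(4n)$ of $P^T$, and $e^{-\varepsilon_1}\le w^*\le e^{\varepsilon_1}$.

*Part 2.* For each coordinate that occurs in $D_1$, draw its $T$ observations from $P^*$. For every other coordinate, draw them from $Q^T$. This mechanism is anonymous and $(\varepsilon_1,0)$-DP. On at most $n$ stationary collision-free canaries, it is within $1/4$ of Model 1.

*Part 1.* For collision-free $D$, draw the observations along each canary's path from $P^*$, independently, and all others from $Q$. The result is within $|D|/(4n)$ of Model 1. Its density with respect to $Q^{dT}$ is $f_D(y)=\prod_{c\in D}w^*(y_{1,c_1},\dots,y_{T,c_T})$. Thus $f_D\le e^{\varepsilon_1\mathrm{dist}(D,D')}f_{D'}$, where $\mathrm{dist}$ counts additions and removals.

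We extend to all datasets by the method of Borgs et al. [4]. Give $D$ the density proportional to
$$\min_{D'\text{ collision-free}}e^{\varepsilon_1\mathrm{dist}(D,D')}f_{D'} .$$
The minimum is over a finite family, and it equals $f_D$ when $D$ is collision-free. Between neighbors, both this function and its integral change by a factor of at most $e^{\varepsilon_1}$. The extension is therefore $(2\varepsilon_1,0)$-DP. ∎
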